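# Approximate Symmetry Groups of Geometric Graphs See Only a Maximal Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximately equivariant graph networks tie their weights along the orbits of a permutation group that nearly preserves the graph. We ask how few weights such a group can leave, and answer the question up to constant factors for random geometric graphs on any closed manifold of dimension $D\ge2$. Among all permutation groups that preserve the graph up to cut error $\epsilon$, the least number of weights in a linear layer is of order $\epsilon^{-(2D-t)}$. Here $t$ is the dimension of a maximal torus in the symmetry group of the latent space. On the two-sphere the answer is $\epsilon^{-3}$, although clustering suggests $\epsilon^{-4}$ and rotation equivariance suggests $\epsilon^{-1}$. The law holds down to the optimal matching distance of the sample, where the gain disappears abruptly. We deduce the risk of the best group in equivariant linear regression, which has a long plateau as a function of the sample size. On spheres, averaging over approximate symmetries that do not form a group polynomially outperforms every group.

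## 1 Introduction

An equivariant network on a fixed graph saves parameters by tying weights along the orbits of a group $\mathcal G\le\mathcal S_N$. Large graphs rarely have useful automorphisms, so Huang, Levie and Villar [1] proposed borrowing the symmetries of a coarsened graph that is close in cut distance. The choice of $\mathcal G$ then trades a bias against a variance proportional to the number of orbits of $\mathcal G$ on pairs of nodes. Their motivating example is a random geometric graph, which they analyze using only permutations within clusters. Their results evaluate a given group, but do not say how good the best group is.

The question is most interesting when the latent space has continuous symmetries. On the sphere $S^2$, clusters of diameter $\epsilon$ leave about $\epsilon^{-4}$ weights. A rotation-invariant kernel depends on one angle and needs about $\epsilon^{-1}$ weights at the same resolution. Every rotation is mimicked by a permutation of the nodes, so one might expect a good permutation group to come close to $\epsilon^{-1}$.

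In this work, we optimize over all subgroups of $\mathcal S_N$. For a latent space of dimension $D$, and above an explicit threshold on $\epsilon$, we find
$$\text{least number of weights at error }\epsilon\ \asymp\ \epsilon^{-(2D-t)},$$
where $t$ is the rank of the latent symmetry group. The rotation group of $S^2$ has dimension three but rank one, so it is worth no more than the rotations about a single axis. Our contributions are the following.

1. We prove that every group of approximate symmetries follows a homomorphism into the latent symmetry group, with error linear in $\epsilon$. (Section 3)
2. We determine the least number of weights for tensors of every order, and locate a phase transition at the optimal matching distance. Coarsenings attain the minimum up to a constant. (Section 3)
3. We determine the risk of the best group in the regression model of [1], and show that dropping the group axioms improves the exponent on spheres. (Section 4)

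### 1.1 Related Work

**Generalization of Equivariant Models.** Orbit counts give the dimension of equivariant layers [3, 4], and that dimension controls the variance of equivariant regression [1, 2]. For a Lie group acting on the input space, Tahmasebi and Jegelka [5] express the gain through the dimension and volume of the quotient. Selection within a given lattice of subgroups is studied in [6, 7]. Our problem is to determine which permutation groups a graph makes available.

**Finite Approximations of Continuous Symmetry.** Using Jordan's theorem [8], Turing [9] showed that a compact connected Lie group approximable by finite groups is abelian. The closest earlier result is Gelander's [10]: the only manifolds that are limits of finite homogeneous metric spaces are tori (see also [11]). Lavi [12] and Benjamini [13] quantify the resulting gap for spheres. These works concern a single orbit and uniform metric error. We obtain the sharp growth rate of the number of orbits, under cut error and at finite sample size. Passing from near-isometries to a finite linear group is an idea from this literature, and we correct almost-homomorphisms by the averaging method of [14, 15].

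**Symmetries of Graphons.** Szegedy [16] and Lovász and Szegedy [17] study automorphisms through their action on eigenspaces. We follow this approach, and need a linear stability estimate in addition. The link between weak regularity partitions and covering numbers is explained in [18, Chapter 13]. Individual approximate automorphisms of geometric graphs were examined numerically in [19].

## 2 Problem Setup: Approximate Symmetry Groups of a Geometric Graph

**Notations.** For $u\in\mathbb R^N$, $\|u\|_q$ is the $L^q$ norm under the uniform probability on $[N]$. For an $N\times N$ matrix $B$ and $g\in\mathcal S_N$, put
$$B^g_{ij}=B_{gi,gj},\qquad \|B\|_1=\frac1{N^2}\sum_{i,j}|B_{ij}|,\qquad \|B\|_\square=\frac1{N^2}\max_{S,S'\subseteq[N]}\Big|\sum_{i\in S,\,j\in S'}B_{ij}\Big|.$$
The operator norm is $\|\cdot\|$, and $\mathrm{OT}$ is the Wasserstein-1 distance.

**Geometric Graphs.** Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $D\ge2$, with distance $d$ and normalized volume $\mu$. Fix $\rho>0$ with $2\rho$ below the injectivity radius. Following [1, Appendix C.2], we take the graphon
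$$W(x,y)=r(d(x,y)),\qquad r(s)=\nu([s,\infty)),$$
where $\nu$ is a measure on $(0,\rho]$ of mass at most one whose support contains $\rho$. Up to its values at jumps, $r$ is an arbitrary nonincreasing profile with support $[0,\rho]$. The *threshold case* is $r=\mathbb 1_{[0,\rho]}$.

The graph $G$ has latent points $x_1,\dots,x_N$ drawn independently from $\mu$, with empirical measure $\mu_N$. Given these points, its edges appear independently with probabilities $W(x_i,x_j)$. Its adjacency matrix is $A$. The optimal matching scale is
$$w_N=\sqrt{(\log N)/N}\quad(D=2),\qquad w_N=N^{-1/D}\quad(D\ge3).$$

**Latent Symmetries.** Let $\mathcal K$ be the group of homeomorphisms of $\mathcal M$ that preserve $\mu$ and $W$. It contains all isometries and is a compact Lie group (Lemma 6). Let $\mathcal T$ be a maximal torus of $\mathcal K$ and $t=\dim\mathcal T$. Always $t\le D$ (Lemma 7).

**Approximate Symmetries.** Write $o_k(\mathcal G)$ for the number of orbits of a permutation group on $k$-tuples. The equivariant linear maps from order-$a$ to order-$b$ tensors form a space of dimension $o_{a+b}(\mathcal G)$. In particular, $o_2(\mathcal G)$ is the inner product of characters in [1, Theorem 2] for scalar signals.

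**Definition 1.** A subgroup $\mathcal G\le\mathcal S_N$ is an *$\epsilon$-symmetry group* of $G$ if $\|A-A^g\|_\square\le\epsilon$ for all $g\in\mathcal G$. We let $R_k(\epsilon)$ be the minimum of $o_k(\mathcal G)$ over all such groups.

**Coarsenings.** A coarsening is a partition of $[N]$ together with a weighted graph $G'$ on the clusters, whose node weights are the cluster sizes. Its error is $\|A-A'\|_\square$, where $A'$ is the blow-up of $G'$ to $[N]$. The group $\mathcal G_{G\to G'}$ of [1] consists of the permutations that map clusters to clusters and induce an element of the automorphism group $\mathcal A_{G'}$. It preserves $A'$, so a coarsening with error $\epsilon$ gives a $2\epsilon$-symmetry group. The orbit of a tuple is determined by its equality pattern and the orbit of its tuple of clusters. Hence
$$o_k(\mathcal G_{G\to G'})\le k^k\,o_k(\mathcal A_{G'}).\tag{1}$$

**Conventions.** Fix $k\ge1$ and $p\in(0,1)$. Positive constants $c,C$, including those implicit in $\asymp$, depend only on $\mathcal M,r,k,p$ and may change between occurrences. We take $N$ sufficiently large in terms of the same data. Lemma 1 and Theorems 2 and 4 hold on one event of probability at least $1-p$, simultaneously for all groups and all values of the other parameters.

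## 3 Weight Sharing with Approximate Symmetries

An $\epsilon$-symmetry group can be very large, and its elements can move some nodes arbitrarily. We first show that, on average over the nodes, it acts like a finite subgroup of $\mathcal K$. All proofs are in the appendices.

**Lemma 1 (Rigidity).** *If $\mathcal G$ is an $\epsilon$-symmetry group with $\epsilon\le c$, there is a homomorphism $\alpha:\mathcal G\to\mathcal K$ such that*
$$\frac1N\sum_{i=1}^N d\big(x_{gi},\alpha(g)x_i\big)\le C(\epsilon+N^{-1/2})\qquad\text{for all }g\in\mathcal G.$$

The linear dependence on $\epsilon$ gives sharp exponents. The bound $N^{-1/2}=o(w_N)$ lets us work below the matching scale.

**Theorem 2 (Maximal Torus Law).** *We have*
$$R_k(\epsilon)\asymp\begin{cases}\epsilon^{-(kD-t)}, & Cw_N\le\epsilon\le1,\\[2pt] \min\{\epsilon^{-kD},N^k\}, & 0\le\epsilon\le cw_N.\end{cases}$$
*In both ranges, the minimum is attained up to a constant factor by a group $\mathcal G_{G\to G'}$.*

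Restricting to coarsenings, as in [1], therefore costs only a constant factor. For $t\ge1$ there is also a phase transition: $R_k$ changes by a factor of order $w_N^{-t}$ while $\epsilon$ changes by a constant factor. When $D\ge3$, the number of weights in a linear layer falls from order $N^2$ to order $N^{2-t/D}$.

**Example 3.1.** Flat tori have $t=D$. Spheres have $\mathcal K=O(D+1)$ and $t=\lceil D/2\rceil$. The table compares exponents of $1/\epsilon$ for a linear layer.

| Latent space | Clustering alone | Best permutation group | $\dim(\mathcal M^2/\mathcal K)$ |
|---|---|---|---|
| Flat 2-torus | $4$ | $2$ | $2$ |
| $S^2$ | $4$ | $3$ | $1$ |
| $S^D$ | $2D$ | $\lfloor 3D/2\rfloor$ | $1$ |

The sphere has a larger symmetry group than the torus, yet admits less weight sharing. On $S^2$, the optimal coarsening in our proof is a latitude–longitude grid with its cyclic group of rotations.

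Designing the graph by hand does not improve the exponent.

**Corollary 3 (Arbitrary Discretizations).** *Let $0<\epsilon\le1$. If a finite graph $H$ with edge weights in $[0,1]$ is within cut distance $\epsilon$ of $W$, then $o_k(\mathcal A_H)\ge c\,\epsilon^{-(kD-t)}$. Some such $H$ has $o_k(\mathcal A_H)\le C\epsilon^{-(kD-t)}$.*

For $k=1$, this is a sharp quantitative counterpart in cut distance of Gelander's theorem: approximation to within $\epsilon$ takes order $\epsilon^{-(D-t)}$ node orbits.

## 4 Generalization with the Best Symmetry Group

We use the regression model of [1, Theorem 2] with scalar signals. There are $n>N+1$ independent examples $Y=\Theta^\top X+\xi$, where $X\sim\mathcal N(0,I_N)$ and $\xi$ is independent of $X$, centered, and has covariance $\sigma^2I_N$. If $\hat\Theta$ is the least-squares estimate, the entries of $\hat\Theta-\Theta$ are centered and uncorrelated with variance
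$$\tau=\frac{\sigma^2}{n-N-1}.$$
Let $\Psi_{\mathcal G}(B)$ be the average of $B^g$ over $\mathcal G$. As in [1, 2], the excess risk of the equivariant estimator is
$$\mathcal E(\mathcal G)=\mathbb E\|\Psi_{\mathcal G}(\hat\Theta)-\Theta\|_F^2=\underbrace{\|\Theta-\Psi_{\mathcal G}(\Theta)\|_F^2}_{\text{bias}}+\underbrace{\tau\,o_2(\mathcal G)}_{\text{variance}}.\tag{2}$$
We take the target to be one step of message passing.

**Theorem 4 (Optimal Bias-Variance Tradeoff).** *In the threshold case, let $\Theta=A/N$ and $0<\tau\le1$. Then*
$$\min_{\mathcal G\le\mathcal S_N}\mathcal E(\mathcal G)\asymp\begin{cases}\tau^{1/(2D-t+1)}, & \tau\ge w_N^{2D-t+1},\\[2pt] w_N, & w_N^{2D+1}\le\tau\le w_N^{2D-t+1},\\[2pt] \min\{\tau^{1/(2D+1)},\,N^2\tau\}, & \tau\le w_N^{2D+1}.\end{cases}$$

With little data, it is optimal to use a finite subgroup of $\mathcal T$. The bias of such a group cannot fall below the matching scale, so the risk stays of order $w_N$ while $1/\tau$ grows by a factor $w_N^{-t}$. After this plateau, it is optimal to give up the latent symmetries.

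The next result shows that the first exponent is a cost of requiring closure under composition.

**Proposition 5 (Averaging without a Group).** *In the setting of Theorem 4, let $\mathcal M=S^D$ and fix $\tau$. With probability tending to one as $N\to\infty$, there is a distribution $\pi$ on $\mathcal S_N$ such that the estimator $\mathbb E_{g\sim\pi}\hat\Theta^g$ has excess risk at most $C\tau^{1/2}$.*

On $S^2$ the best group achieves only $\tau^{1/4}$. Its exponent tends to zero as $D$ grows, whereas the exponent in Proposition 5 stays $1/2$.

## 5 Discussion

We have determined how much weight sharing a permutation group can provide on a geometric graph. Every latent symmetry is individually realized by a permutation with error $O(w_N)$ (Appendix A.3), but a group of permutations gains only what a maximal torus provides.

The lower bounds concern the full equivariant hypothesis class of a permutation group. They do not apply to layers with further constraints, such as those built from spherical harmonics [27]. Likewise, Theorem 4 describes the best projected least-squares estimator and is not a minimax bound.

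Our constants depend on the manifold and the kernel. We leave open the regimes $\rho\to0$ and $D\to\infty$, and whether the transition occurs at a sharp constant multiple of $w_N$.

## A The Latent Space and Its Samples

### A.1 Spectral Coordinates

Let $T_W$ be the integral operator with kernel $W$ on $L^2(\mu)$, and let $E_\lambda$ denote its eigenspaces. In polar coordinates,
$$\mu\{y:d(x,y)\in I\}\le C|I|\qquad\text{for every }x\text{ and every interval }I.\tag{3}$$

**Lemma 6.** *There is a finite set $\Lambda$ of nonzero eigenvalues such that an orthonormal eigenbasis of $\bigoplus_{\lambda\in\Lambda}E_\lambda$ defines a smooth embedding $\Phi:\mathcal M\to\mathbb R^m$ with the following properties. Identify $\mathcal M$ with its image, and let $\mathcal O$ be the group of block-diagonal orthogonal matrices with one block for each $\lambda\in\Lambda$. Then $\mathcal K$ is the stabilizer of $\mu$ in $\mathcal O$. Moreover, for some $J\ge2$ the moments $M_j=\int x^{\otimes j}d\mu$ satisfy*
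$$\operatorname{dist}(Q,\mathcal K)\le C\max_{j\le J}|Q^{\otimes j}M_j-M_j|\qquad(Q\in\mathcal O).\tag{4}$$

*Proof.* By (3), $x\mapsto W(x,\cdot)$ is continuous into $L^2$, so $T_W$ maps $L^2$ boundedly into the continuous functions. For continuous $f$, differentiating $T_Wf(x)=\int\int_{B(x,s)}f\,d\mu\,d\nu(s)$ gives
$$d(T_Wf)_x(v)=\int\!\!\int_{|u|=1}\langle v,u\rangle\, f(\exp_x su)\,\theta(x,su)\,s^{D-1}\,du\,d\nu(s),\tag{5}$$
where $\theta>0$ is the smooth density of $\mu$ in normal coordinates. Thus $T_W$ maps $C^j$ into $C^{j+1}$, and eigenfunctions with nonzero eigenvalue are smooth.

These eigenfunctions separate points. If $x\ne x'$, the closed $\rho$-balls about them differ: when $d(x,x')\le\rho$, prolong the geodesic from $x'$ through $x$ by length $\rho$. These balls are the essential supports of $W(x,\cdot)$ and $W(x',\cdot)$. So $f\mapsto T_Wf(x)-T_Wf(x')$ is a nonzero bounded functional on $L^2$. It vanishes on $\ker T_W$, and is therefore nonzero on an eigenfunction with nonzero eigenvalue.

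They also detect every unit tangent vector $v$ at $x$. The closed $\rho$-balls about $x$ and $\exp_x(2\rho v)$ meet only at $z=\exp_x(\rho v)$. Let $f$ be the indicator of a small ball about $\exp_x(2\rho v)$. Then $T_Wf$ is nonnegative and positive at $z$, and its restriction to $\overline B(x,\rho)$ is supported near $z$. Since $\rho\in\operatorname{supp}\nu$, (5) gives $d(T_W^2f)_x(v)>0$. The functional $f\mapsto d(T_W^2f)_x(v)$ is bounded on $L^2$ and vanishes on $\ker T_W$, so we conclude as before.

By compactness, finitely many eigenfunctions give an immersion. It separates all sufficiently close pairs of distinct points, and finitely many more eigenfunctions separate the remaining pairs. This gives an embedding.

Let $\mathcal K_\Lambda$ be the group of $\mu$-preserving homeomorphisms that preserve $E_\lambda$ for each $\lambda\in\Lambda$. The relation $\Phi(hx)=Q\Phi(x)$ identifies it with the stabilizer of $\mu$ in $\mathcal O$, a compact Lie group. As $\Lambda$ grows, these groups form a decreasing chain of closed subgroups. Their intersection consists of the maps that commute with $T_W$, that is, preserve $W$ almost everywhere. Since $W$ equals its essential upper limit at every point, this intersection is $\mathcal K$. Decreasing chains of compact Lie groups stabilize, so we may take $\mathcal K_\Lambda=\mathcal K$.

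Moments determine a compactly supported measure. The same chain argument therefore shows that $\mathcal K$ is the stabilizer of $(M_1,\dots,M_J)$ for some $J\ge2$. The orbit map of this tuple smoothly embeds the compact manifold $\mathcal O/\mathcal K$, so it is bi-Lipschitz. This gives (4). ∎

From now on $\mathcal M\subset\mathbb R^m$, $\mathcal K\le O(m)$ and $\int xx^\top d\mu=I$. We use the Euclidean distance $|x-y|\asymp d(x,y)$, including in $\mathrm{OT}$. The group $\mathcal K$ preserves the induced Riemannian metric. For a sphere this metric is $O(D+1)$-invariant, hence round, which shows that $\mathcal K=O(D+1)$.

### A.2 Tori and Finite Subgroups

Part (i) below is a form of Jordan's theorem for Lie groups; compare [20].

**Lemma 7.** *Let $0<s\le1$.*

*(i) Every finite subgroup of $\mathcal K$ is covered by $Cs^{-t}$ operator-norm balls of radius $s$.*

*(ii) We have $t\le D$, and $\mathcal M/\mathcal T$ is covered by $Cs^{-(D-t)}$ balls of radius $s$ in the quotient metric.*

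*Proof.* (i) By Jordan's theorem [8], a finite subgroup of $O(m)$ has an abelian subgroup $\mathcal B$ of index bounded in terms of $m$. Fix $s_0>0$ such that, for $h\in\mathcal K$ with $\|h-I\|<s_0$, the power series $\log h$ lies in the Lie algebra of $\mathcal K$. The elements of $\mathcal B$ in this neighborhood have commuting logarithms. They therefore generate a subgroup $\mathcal B_0$ of a torus of $\mathcal K$, and hence of a conjugate of $\mathcal T$. Distinct cosets of $\mathcal B_0$ in $\mathcal B$ are $s_0$-separated, so their number is bounded. The finite subgroup thus lies in boundedly many isometric copies of $\mathcal T$.

(ii) Use the induced Riemannian metric. Fix $x$, and let $\mathcal H$ be the identity component of its stabilizer in $\mathcal T$, of dimension $t'$. The normal space $V$ to $\mathcal Tx$ at $x$ has dimension $D-t+t'$. Since $\mathcal T$ is abelian, $\mathcal H$ fixes this orbit pointwise. An isometry fixing $x$ is determined by its differential there, so $\mathcal H$ acts faithfully on $V$.

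Hence $V$ contains $t'$ orthogonal planes that $\mathcal H$ rotates by linearly independent characters. These rotations can be chosen independently, so every $\mathcal H$-orbit in $V$ meets a fixed subspace $V'$ of dimension $D-t$. Consequently every $\mathcal T$-orbit near $x$ meets the image under $\exp_x$ of a ball in $V'$. By compactness, finitely many Lipschitz images of $(D-t)$-dimensional balls meet all orbits. ∎

### A.3 Properties of the Sample

Put $\bar A=A/N$, and for $y\in\mathcal M^N$ put $W_y=(W(y_i,y_j))_{ij}$. We identify a function on $\mathcal M$ with its vector of sample values. Fix $\gamma>0$ so that each $\lambda\in\Lambda$ is more than $2\gamma$ from the rest of the spectrum of $T_W$.

We use the following published facts.

- On a closed manifold, $\mathbb E\,\mathrm{OT}(\mu_N,\mu)\le Cw_N$ ([23] for $D=2$; [22] for $D\ge3$).
- For large $n$, the empirical measure of $n$ independent uniform points in $[0,1]^D$ has expected $\mathrm{OT}$ distance at least $cw_n$ from the uniform measure ([21] for $D=2$; [22] for $D\ge3$).
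- The spectrum of $W_x/N$, with its diagonal removed, converges almost surely to that of $T_W$ in the $\ell^2$ rearrangement distance [24].
- A symmetric random matrix with independent, centered entries in $[-1,1]$ on and above the diagonal has norm $O(\sqrt N)$ with probability tending to one [25, Section 4.4].

**Lemma 8.** *With probability at least $1-p$, all of the following hold.*

*(a) $\mathrm{OT}(\mu_N,\mu)\le Cw_N$.*

*(b) $|\int x^{\otimes j}d\mu_N-M_j|\le CN^{-1/2}$ for $j\le J$.*

*(c) For $\lambda\in\Lambda$, the matrix $\bar A$ has exactly $\dim E_\lambda$ eigenvalues within $\gamma$ of $\lambda$. Each coordinate $\phi\in E_\lambda$ of $\Phi$ satisfies $\|(\bar A-\lambda)\phi\|_2\le CN^{-1/2}$.*

*(d) $\|A-W_x\|_\square\le CN^{-1/2}$, and every $y\in\mathcal M^N$ satisfies*
$$\|W_x-W_y\|_1\le C\Big(\frac1N\sum_i|x_i-y_i|+N^{-1/2}\Big).$$

*(e) There is a set $S$ of at least $(1-\frac1{4k})N$ nodes such that every ball of radius $s\ge N^{-1/D}$ contains at most $CNs^D$ of the points $x_i$, $i\in S$.*

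*(f) $\mathrm{OT}(\mu_N,h_*\mu_N)\ge cw_N$ for every $h\in\mathcal K$ with $\|h-I\|\ge1$.*

*Proof.* Parts (a) and (b) follow from Markov's and Chebyshev's inequalities.

(c) The eigenvalue count follows from the last two cited facts and Weyl's inequality. Given $x_i$, the entry $((\bar A-\lambda)\phi)_i$ is, up to $O(1/N)$, an average of independent bounded centered variables. Thus $\mathbb E\|(\bar A-\lambda)\phi\|_2^2\le C/N$.

(d) The first bound follows from $\|B\|_\square\le\|B\|/N$. For the second, let $\Delta_i$ be the largest discrepancy over intervals between the laws of $d(x_i,\cdot)$ under $\mu_N$ and under $\mu$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\Delta_i\le CN^{-1/2}$, so we may assume $\frac1N\sum_i\Delta_i\le CN^{-1/2}$.

Put $e_i=d(x_i,y_i)$ and fix $s$. If $e_j\le e_i$ and exactly one of $d(x_i,x_j)$, $d(y_i,y_j)$ is at most $s$, then $|d(x_i,x_j)-s|\le2e_i$. By (3), the two threshold graphs at radius $s$ differ on at most a fraction $\frac2N\sum_i(Ce_i+\Delta_i)$ of the pairs. Integrate against $\nu$.

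(e) Fix $i$ and an integer $l\ge0$. Given $x_i$, the number of other samples within $2^lN^{-1/D}$ of it has mean and variance at most $C2^{lD}$. It exceeds $(C+L)2^{lD}$ with probability at most $CL^{-2}2^{-lD}$. Let $S$ consist of the nodes for which this happens at no $l$. For a large constant $L$, summing over $l$ and applying Markov's inequality gives the required size. A ball of radius $s$ that contains $x_i$, $i\in S$, lies in the ball of radius $2s$ about $x_i$, which gives the claim.

(f) Fix $h$. Since $\int|hx-x|^2d\mu=\|h-I\|_F^2\ge1$, there is a ball $B$ of radius $1/3$, centered on $\mathcal M$, with $hB\cap B=\emptyset$. It contains a coordinate cube from a fixed finite family of charts in which $\mu$ is Lebesgue measure. Such charts are obtained by integrating the density along one coordinate.

Put $b=N^{-1/(2D)}$. In this chart choose $\asymp\sqrt N$ cubes $U_l$ of side $b$ whose concentric triples are disjoint and lie in the coordinate cube. Let $U=\bigcup_lU_l$. Condition on which samples lie in $U$ and on their positions, and let $n_l$ be the number in $U_l$.

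By Kantorovich duality in the chart, there is a 1-Lipschitz function $f_l$ on $U_l$, with integral zero, such that $\sum_{x_i\in U_l}f_l(x_i)$ is $n_l$ times the $\mathrm{OT}$ distance between the empirical and uniform measures on $U_l$. Extend $f_l$, cut it off inside the tripled cube, and add a bump outside $U_l$ to restore integral zero. The sum $f$ of these extensions is supported in $B$ and satisfies
$$\operatorname{Lip}(f)\le C_0,\qquad\|f\|_\infty\le C_0b\tag{6}$$
for a fixed constant $C_0$. The function $f\circ h$ vanishes on $U$, and both $f$ and $f\circ h$ integrate to zero on $\mathcal M\setminus U$.

Let $Z_h$ be the supremum of $\frac1N\sum_i(f(x_i)-f(hx_i))$ over all functions satisfying (6). For the function just constructed, the samples outside $U$ contribute zero in conditional expectation. Each $n_l$ is within a factor two of $\sqrt N$ with probability at least $1/2$. The matching lower bound for cubes therefore gives
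$$\mathbb EZ_h\ge c\,b\,w_{\sqrt N}\ge c\,w_N.$$

Changing one sample changes $Z_h$ by at most $4C_0b/N$. McDiarmid's inequality gives
$$\mathbb P(Z_h\le\tfrac12\mathbb EZ_h)\le\exp(-cNw_N^2/b^2)\le\exp(-cN^{1/D}).$$
Finally, $Z_h\le C_0\,\mathrm{OT}(\mu_N,h_*\mu_N)$, and this distance is $C$-Lipschitz in $h$. A union bound over a $1/N$-net of $\{h\in\mathcal K:\|h-I\|\ge1\}$, which has polynomial size, proves (f). ∎

Taking $y_i=h^{-1}x_{gi}$ in (d) gives, for all $g\in\mathcal S_N$ and $h\in\mathcal K$,
$$\|W_x-W_x^g\|_1\le C\Big(\frac1N\sum_i|x_{gi}-hx_i|+N^{-1/2}\Big).\tag{7}$$
By (a), $\mathrm{OT}(\mu_N,h_*\mu_N)\le Cw_N$. Birkhoff's theorem then shows that each $h\in\mathcal K$ is realized by a permutation $g$ with $\|A-A^g\|_\square\le Cw_N$.

## B Proofs of the Main Results

Except in the proof of Proposition 5, we work on the event of Lemma 8, whose parts we cite as (a)–(f).

### B.1 Proof of Rigidity

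*Proof of Lemma 1.* Put $\delta=\epsilon+N^{-1/2}$.

**Step 1: each permutation is nearly linear.** Fix $g\in\mathcal G$ and a coordinate $\phi\in E_\lambda$, and let $u_i=\phi(x_{gi})$. By (c), $\|(\bar A^g-\lambda)u\|_2\le CN^{-1/2}$. Also
$$\|(\bar A-\bar A^g)u\|_1\le4\|A-A^g\|_\square\|u\|_\infty\le C\epsilon.$$
So $e=(\bar A-\lambda)u$ has $\|e\|_1\le C\delta$.

One more application of $\bar A$ upgrades this $L^1$ bound without loss. The vector $u'=\bar Au/\lambda=u+e/\lambda$ satisfies
$$\|u'\|_\infty\le C,\qquad\|u'-u\|_1\le C\delta,\qquad\|(\bar A-\lambda)u'\|_2=\frac{\|\bar Ae\|_2}{|\lambda|}\le\frac{\|e\|_1}{|\lambda|}\le C\delta.$$
Let $\hat E_\lambda$ be the spectral subspace of $\bar A$ for eigenvalues within $\gamma$ of $\lambda$. Every $v$ is within $\gamma^{-1}\|(\bar A-\lambda)v\|_2$ of $\hat E_\lambda$. In particular, $u'$ is within $C\delta$ of it.

By (b) and (c), the sampled basis of $E_\lambda$ is orthonormal up to $O(N^{-1/2})$ and lies within $O(N^{-1/2})$ of $\hat E_\lambda$. The dimensions agree, so its projection is a nearly orthonormal basis of $\hat E_\lambda$. Hence $u$ is within $C\delta$ in $L^1$ of a combination of the sampled basis with bounded coefficients. Doing this for every coordinate gives a block-diagonal matrix $Q$ with $\|Q\|\le C$ and
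$$\frac1N\sum_i|x_{gi}-Qx_i|\le C\delta.\tag{8}$$

**Step 2: the linear map is nearly in $\mathcal K$.** Since $g$ permutes the sample, (8) and (b) give $|Q^{\otimes j}M_j-M_j|\le C\delta$ for $j\le J$. For $j=2$ this reads $\|QQ^\top-I\|\le C\delta$. Blockwise polar decomposition puts $Q$ within $C\delta$ of $\mathcal O$, and (4) then puts it within $C\delta$ of $\mathcal K$. Thus (8) holds with some $\alpha_0(g)\in\mathcal K$ in place of $Q$.

**Step 3: correction to a homomorphism.** By (b) and boundedness of $\mathcal M$, every $m\times m$ matrix $B$ satisfies $\frac1N\sum_i|Bx_i|\ge c\|B\|$. Applying (8) to $g$, $g'$ and $gg'$ therefore bounds the *defect* of $\alpha_0$:
$$\max_{g,g'}\|\alpha_0(gg')-\alpha_0(g)\alpha_0(g')\|\le C\delta.$$

We include the averaging argument of [14, 15] for completeness. Suppose $\alpha_j:\mathcal G\to\mathcal K$ has defect $\eta$. Put $a(g,l)=\alpha_j(gl)\alpha_j(l)^{-1}$, which is within $\eta$ of $\alpha_j(g)$. Let $\bar a(g)$ be its average over $l\in\mathcal G$. From $a(gg',l)=a(g,g'l)\,a(g',l)$ we get
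$$\bar a(gg')-\bar a(g)\bar a(g')=\mathbb E_l\big[(a(g,g'l)-\bar a(g))(a(g',l)-\bar a(g'))\big],$$
which has norm at most $4\eta^2$.

Within distance $\eta$ of any of its points, the compact manifold $\mathcal K$ agrees with its affine tangent space up to $C\eta^2$. So $\bar a(g)$ is within $C\eta^2$ of $\mathcal K$. Let $\alpha_{j+1}(g)$ be a nearest point of $\mathcal K$. Then $\alpha_{j+1}$ has defect at most $C\eta^2$ and is within $2\eta$ of $\alpha_j$. For small $\delta$, the sequence converges to a homomorphism $\alpha$ within $C\delta$ of $\alpha_0$. ∎

### B.2 Proofs of the Weight Sharing Bounds

*Proof of Theorem 2.*

**Lower bounds.** We may assume $\epsilon\le c$, since otherwise the bound is trivial. Let $\mathcal G$ be an $\epsilon$-symmetry group, take $\alpha$ from Lemma 1, and put $\mathcal F=\alpha(\mathcal G)$. Let $s=C_1(\epsilon+N^{-1/D})$ for a large constant $C_1$. Let $\mathcal N$ be the least number of balls of radius $s$ that cover $\mathcal F$.

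Choose $\mathbf i\in[N]^k$ and $g\in\mathcal G$ uniformly and independently. By (e), Lemma 1 and Markov's inequality, with probability at least $1/2$,
$$gi_a\in S\quad\text{and}\quad|x_{gi_a}-\alpha(g)x_{i_a}|\le s\qquad(a=1,\dots,k).\tag{9}$$
Fix $\mathbf i$ and a covering ball that contains $\alpha(g)$. Then (9) confines each $x_{gi_a}$ to a ball of radius $Cs$. By (e), at most $\mathcal N(CNs^D)^k$ tuples $g\mathbf i$ can therefore occur in (9). Given $\mathbf i$, the tuple $g\mathbf i$ is uniform on the orbit $\mathcal G\mathbf i$, so
$$\frac12\le\mathcal N(CNs^D)^k\,\mathbb E\frac1{|\mathcal G\mathbf i|}=\mathcal N(Cs^D)^k\,o_k(\mathcal G).\tag{10}$$

If $\epsilon\ge w_N$, then $s\asymp\epsilon$, and Lemma 7(i) gives $o_k(\mathcal G)\ge c\epsilon^{-(kD-t)}$.

If $\epsilon\le cw_N$, Lemma 1 gives $\mathrm{OT}(\mu_N,h_*\mu_N)\le C(\epsilon+N^{-1/2})$ for every $h\in\mathcal F$. For small $c$ and large $N$, part (f) forces $\|h-I\|<1$ throughout $\mathcal F$. A nonidentity orthogonal matrix of finite order has a power with an eigenvalue of negative real part. Hence $\mathcal F$ is trivial. Now $\mathcal N=1$, and (10) gives $o_k(\mathcal G)\ge cs^{-kD}\asymp\min\{\epsilon^{-kD},N^k\}$.

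**Upper bound by plain clustering.** For $N^{-1/D}\le s\le1$, let $y_i$ be a nearest point to $x_i$ in an $s$-net of size at most $Cs^{-D}$. Cluster the nodes by the value of $y_i$, and put $A'=W_y$. By (d) the error is at most $Cs$, and by (1) there are at most $Cs^{-kD}$ orbits. Using $G'=G$ when $\epsilon<CN^{-1/D}$, we obtain $R_k(\epsilon)\le C\min\{\epsilon^{-kD},N^k\}$ for all $\epsilon\le1$. This also settles the case $t=0$.

**Upper bound using the torus.** Let $t\ge1$ and $C_2w_N\le s\le1$, for a large constant $C_2$. Clusters exchanged by a symmetry must have exactly equal sizes, so we approximate $\mu$ using equal weights. Let $\omega_z$ be the invariant probability on $\mathcal Tz$. We claim that there are points $z_1,\dots,z_L$, possibly repeated, with
$$L\le Cs^{-(D-t)},\qquad\mathrm{OT}\Big(\mu,\frac1L\sum_l\omega_{z_l}\Big)\le3s.\tag{11}$$

Take an $s$-net of $\mathcal M/\mathcal T$ from Lemma 7(ii). The quotient is connected, so joining net points at distance at most $2s$ gives a connected graph. A walk around a spanning tree lists the net, with repetitions, as a sequence of length $L\le Cs^{-(D-t)}$ with steps at most $2s$.

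Move the image of $\mu$ to this sequence at cost at most $s$. Then round the cumulative masses along the sequence down to multiples of $1/L$. At most $1/L$ of mass crosses each step, so this costs at most $2s$. Lifting to $\mathcal M$ proves (11), because $\mu=\int\omega_x\,d\mu$ and $\mathrm{OT}(\omega_z,\omega_{z'})\le\operatorname{dist}(\mathcal Tz,\mathcal Tz')$.

Put $q=\lceil1/s\rceil$. For large $C_2$ we have $Lq^t\le N$. Set
$$n_0=\Big\lfloor\frac N{Lq^t}\Big\rfloor,\qquad q'=\Big\lfloor\frac N{n_0Lq^{t-1}}\Big\rfloor\in[q,2q],\qquad\mathcal F=(\mathbb Z/q)^{t-1}\times\mathbb Z/q'\le\mathcal T,$$
with the standard embedding into $\mathcal T\cong(\mathbb R/\mathbb Z)^t$. Then $0\le N-n_0L|\mathcal F|\le N/q\le sN$.

Create $n_0$ slots at $hz_l$ for each $(h,l)\in\mathcal F\times[L]$, and put the remaining $N-n_0L|\mathcal F|$ slots at an arbitrary point. A fundamental box of $\mathcal F$ in $\mathcal T$ has diameter $O(s)$. By (11) and (a), the empirical measure of the slots is within $Cs$ of $\mu_N$. Birkhoff's theorem gives a bijection from nodes to slots, with positions $y_i$, such that $\frac1N\sum_i|x_i-y_i|\le Cs$.

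Let $G'$ have one cluster for each $(h,l)$, with edge weights $W(hz_l,h'z_{l'})$, and one isolated cluster for any remaining slots. Then $\|A'-W_y\|_1\le2s$, so the error is at most $Cs$ by (d). The group $\mathcal F$ acts on $G'$ by automorphisms, freely outside the isolated cluster. By (1),
$$o_k(\mathcal G_{G\to G'})\le C\,L^k|\mathcal F|^{k-1}\le Cs^{-(kD-t)}.$$
Taking $s$ to be a small constant multiple of $\epsilon$ completes the proof. ∎

In the threshold case $\|A-W_x\|_1\le1/N$, so both constructions also satisfy
$$\|A-A'\|_1\le Cs.\tag{12}$$

*Proof of Corollary 3.* Take $p=1/2$, and let $N$ be a large multiple of the order of $H$. The cut distance from $G$ to $W$ tends to zero in probability [18, Chapter 10]. So we can choose $G$ within $\epsilon$ of $W$ for which Theorem 2 holds.

For two $N$-node graphs with edge weights in $[0,1]$, some labeling realizes their cut distance up to $O((\log N)^{-1/2})$ [18, Theorem 9.29]. Applied to $G$ and a blow-up of $H$, this makes $H$ a coarsening of $G$ with error at most $3\epsilon$. Then (1) gives $k^ko_k(\mathcal A_H)\ge R_k(6\epsilon)\ge c\epsilon^{-(kD-t)}$.

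For the upper bound, choose a large $G$ within $\epsilon/2$ of $W$. Let $H$ be the blow-up of the coarsening constructed above with error at most $\epsilon/2$. ∎

### B.3 Proofs of the Generalization Bounds

*Proof of Theorem 4.* Take $k=2$, and let $\beta$ be the bias in (2). Since $A$ has entries in $\{0,1\}$,
$$\beta=\tfrac12\mathbb E_{g\in\mathcal G}\|\Theta-\Theta^g\|_F^2=\tfrac12\mathbb E_{g\in\mathcal G}\|A-A^g\|_1.$$
Hence every $g\in\mathcal G$ satisfies
$$\|A-A^g\|_\square\le\mathbb E_{g'\in\mathcal G}\big(\|A-A^{g'}\|_1+\|A^{g'}-A^g\|_1\big)=4\beta.$$
It follows that $\mathcal E(\mathcal G)\ge\beta+\tau R_2(4\beta)$. Define
$$E_1=\max\{\tau^{1/(2D-t+1)},w_N\},\qquad E_2=\min\{\tau^{1/(2D+1)},N^2\tau\}.$$
If $4\beta>cw_N$, Theorem 2 and monotonicity of $R_2$ give $R_2(4\beta)\ge c\beta^{-(2D-t)}$, so $\mathcal E(\mathcal G)\ge cE_1$. Otherwise the second range of Theorem 2 gives $\mathcal E(\mathcal G)\ge cE_2$.

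Conversely, by (12) both constructions have bias $O(s)$. The torus construction with $s\asymp E_1$ has risk $O(E_1)$; for $t=0$ use plain clustering. If $\tau^{1/(2D+1)}\ge N^{-1/D}$, plain clustering at that scale has risk $O(E_2)$. Otherwise $E_2=N^2\tau$, which is the risk of the trivial group.

The minimum is therefore of order $\min\{E_1,E_2\}$. Since $w_N\ge N^{-1/D}$, this equals $E_1$ for $\tau\ge w_N^{2D+1}$ and $E_2$ otherwise. ∎

*Proof of Proposition 5.* Use the distance $d$ of the unit sphere, and put $s=\tau^{1/2}$. The Voronoi cells of a maximal $s$-separated set have diameter at most $2s$ and measure at least $cs^D$. With probability tending to one, the following hold:

- every cell contains at least $cNs^D$ samples;
- the Wasserstein-$\infty$ distance from $\mu_N$ to $\mu$ is at most $s$, since it tends to zero in probability on a closed connected manifold [26];
- inequality (7) holds with $s$ in place of $N^{-1/2}$, since $\frac1N\sum_i\Delta_i\to0$ in probability.

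By Birkhoff's theorem, each $h\in O(D+1)$ has a permutation $g_h$ with $d(x_{g_hi},hx_i)\le2s$ for all $i$. Choose the first such permutation in a fixed ordering. Let $\pi$ be the law of $g=g'g_h$, where $h$ is Haar distributed and $g'$ is an independent uniform permutation within cells. Then (7) gives $\|A-A^g\|_1\le Cs$, so the bias is at most $Cs$ by Jensen's inequality.

The variance is
$$\tau\sum_{i,j}\sum_{i',j'}\mathbb P(gi=i',gj=j')^2\le\tau\sum_{i,j}\max_{i',j'}\mathbb P(gi=i',gj=j').$$
For $i\ne j$, the event requires $hx_i$ and $hx_j$ to be within $4s$ of $x_{i'}$ and $x_{j'}$. Given $hx_i$, the point $hx_j$ is uniform on a $(D-1)$-sphere of radius $\sin d(x_i,x_j)$. Given $h$, the permutation $g'$ produces a specified pair with probability at most $C(Ns^D)^{-2}$. Thus
$$\mathbb P(gi=i',gj=j')\le\frac{C}{(Ns^D)^2}\,s^D\Big(\frac s{\sin d(x_i,x_j)}\Big)^{D-1}=\frac C{N^2s\,\sin^{D-1}d(x_i,x_j)}.$$

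The distance between two uniform points has density proportional to $\sin^{D-1}$. By the law of large numbers for U-statistics, the terms with $i\ne j$ sum to at most $C/s$ with probability tending to one. Each term with $i=j$ is at most $Cs^D/(Ns^D)=C/N$. The excess risk is therefore at most $C(s+\tau/s)\le C\tau^{1/2}$. ∎
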